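# Square-Root Regret from Polylogarithmically Many Scores for Concave Finite-Memory Utilities in Continuing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuing task, the only feedback may be an occasional score of everything the agent has done so far. We show that very few such scores can suffice. Consider an unknown finite MDP of diameter at most $D$ and an unknown trajectory utility. Assume that, up to an arbitrary residual of size $R$, the utility is the trajectory length times a concave Lipschitz functional of the frequencies of length-$k$ patterns. Given $k$, $D$, $R$, a Lipschitz bound $L$ and a horizon $T$, our learner has regret $(LD\sqrt T+R)\,\mathrm{poly}(d,\log T)$ with high probability, where $d$ is the number of patterns. It requests only $\mathrm{poly}(d,\log T)$ scores, observes no rewards or gradients, and never resets the environment or the evaluator. The benchmark includes all history-dependent policies. The dependence of the regret on $T$ and $R$ is optimal up to logarithms. When $R$ is of order $\sqrt T$, such regret requires $\Omega(\log T/\log\log T)$ scores. Without concavity, learning can take time exponential in $d$.

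## 1 Introduction

Some objectives are easier to judge than to specify. The operator of a server may care about throughput, the balance between customer classes, and the frequency of certain switching patterns, and still be unable to write down a reward. She can, however, inspect the whole service record now and then and give it a score. The server is never restarted, and its early mistakes stay on the record.

Anonymous (2027) formalized such tasks through the *average path-dependent utility* (APDU)

$$J^u(\pi)=\lim_{T\to\infty}\tfrac1T\,\mathbb E_\pi[u(\tau_T)],\qquad \tau_T=(S_0,A_0,\dots,S_T),$$

where $u$ is a black box evaluated on prefixes of one trajectory. They derived policy-gradient formulas and an actor–critic method. Their analysis leaves open whether this feedback allows one to reach a global optimum, how quickly, and with how many scores.

We answer these questions for utilities of the form

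$$u(\tau_t)=t\,F(\widehat\mu_t)+\text{residual},$$

where $\widehat\mu_t$ is the empirical distribution of length-$k$ patterns and $F$ is unknown, concave and Lipschitz. The difficulty is that $F$ can be evaluated only at the current $\widehat\mu_t$. Moving this point by a constant distance multiplies the length of the trajectory by a constant factor. A derivative-free method with widely spaced queries therefore takes time exponential in its number of queries. Moreover, every experiment becomes part of the trajectory being judged.

**Contributions.** First, for communicating MDPs with known bounds on the problem parameters, we obtain regret $(LD\sqrt T+R)\,\mathrm{poly}(d,\log T)$ at a prescribed horizon from $\mathrm{poly}(d,\log T)$ scores (Theorem 1). The functional may be nonsmooth, and the residual may depend on the entire history. The main ingredient is a method for maximizing a homogeneous concave function from inexact values when the query points can only increase.

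Second, for residuals of order $\sqrt t$, we give one learner that needs no parameter bounds, no memory length and no horizon. It attains the optimal long-run utility almost surely, with polylogarithmically many scores (Corollary 2).

Finally, we prove lower bounds on the cost of the residual, on the number of scores, and on learning without concavity (Theorem 2).

## 2 Related Work

**Path-dependent utility.** We take the feedback model, the use of the homogeneous extension, and the split into a functional and a residual from Anonymous (2027). Their black-box policy-gradient theorem does not need concavity. It assumes smoothness, ergodicity, and a residual that contributes nothing to the gradient, and it comes with no convergence or regret guarantee.

**Concave objectives on one trajectory.** Cheung (2019) maximizes a *known* concave function of vector outcomes observed at every step. On our scale, the regret is $\widetilde O(\sqrt T)$ for smooth objectives and $\widetilde O(T^{2/3})$ for nonsmooth ones, at all times. Agarwal et al. (2022) treat known objectives in ergodic MDPs. Berthet and Perchet (2017) optimize an unknown smooth function of action frequencies in a bandit, and receive gradient estimates in every round.

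**Trajectory feedback and sparse feedback.** Efroni et al. (2021) and Chatterji et al. (2021) learn from one linear or logistic score per episode. Moreno et al. (2025) allow adversarial convex objectives and observe one objective value per episode. These models restart the process and use linearly many scores. Kong and Yang (2022) need few queries, but query a binary additive reward at chosen state–action pairs. We know of no earlier square-root regret bound for an unknown concave utility from polylogarithmically many prefix scores, even with one state.

**Techniques.** Computing cutting planes from function values goes back to Nemirovski and Yudin (1983); see also Lee et al. (2018). Their query points can be chosen freely. Our Lemma 2 is a local variant, in the spirit of the variational principle of Borwein and Preiss (1987). Playing a central point until it is refuted is also the strategy of Gollapudi et al. (2021). Our travel routine uses optimism as in Jaksch et al. (2010), and Tarbouriech et al. (2021) study the collection of prescribed samples in unknown MDPs.

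## 3 Preliminaries

We write $|z|$ for the $\ell_1$ norm, $\|y\|$ for the Euclidean norm, and $a_+=\max(a,0)$. Vector inequalities are coordinatewise. The constants $C$, and those hidden in $O(\cdot)$, are absolute unless stated otherwise.

**Continuing MDPs.** The MDP $(\mathcal S,\mathcal A,P)$ is finite, has at least two actions, and starts in a fixed state. Its *diameter* is the maximum, over pairs of states, of the least expected time needed to reach the second from the first.

**Patterns and occupancy measures.** Fix a memory length $k$. Let $\mathcal X=(\mathcal S\times\mathcal A)^k$, let $d$ be its cardinality, and let $\Delta$ be the simplex on $\mathcal X$. We assume $d\ge3$, increasing $k$ if necessary. The *pattern* $X_i$ consists of the last $k$ state–action pairs up to time $i$, with negative times padded by a fixed pair. Put $n_t=\sum_{i<t}e_{X_i}$ and $\widehat\mu_t=n_t/t$.

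The *context* $c(x)$ is the pattern $x$ without its last action. The kernel $P$ determines the law $\bar P(\cdot\mid x)$ of the next context. The imbalance operator and the stationary occupancy measures are

$$Bz=\sum_x z_x\big(\bar P(\cdot\mid x)-e_{c(x)}\big),\qquad \mathcal K=\{\mu\in\Delta:B\mu=0\}.$$

Note that $|Bz|\le2|z|$.

**Homogeneous extension.** For concave $F$ on $\Delta$, define $\Phi(z)=|z|F(z/|z|)$ for $z\ge0$, with $\Phi(0)=0$. Then $\Phi$ is concave and homogeneous of degree one, so

$$\Phi(z+z')\ge\Phi(z)+\Phi(z').\tag{1}$$

**Concentration.** Let $V_1,\dots,V_n$ be adapted random vectors of dimension at most $d$, each zero or a basis vector. Apply the Azuma–Hoeffding inequality to each sign vector. For $\ell\ge1$, this gives, with probability at least $1-e^{-\ell}$,

$$\Big|\sum_{i\le n}\big(V_i-\mathbb E[V_i\mid\text{past}]\big)\Big|\le\beta\sqrt n,\qquad\beta:=2\sqrt{d\ell}.\tag{2}$$

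**Shallow cuts.** Let $E$ be a full-dimensional ellipsoid in the affine hull of $\Delta$. Its *core* $E^\circ$ is $E$ shrunk about its center by the factor $r=1/(2d)$. A *cut* is a closed halfspace whose interior misses some point of $E^\circ$. The intersection of $E$ with a cut lies in an explicit ellipsoid of volume at most $e^{-1/(8d)}\operatorname{vol}(E)$. This is the shallow-cut update (Grötschel et al., 1988, Chapter 3).

## 4 Learning from Prefix Scores

The learner observes states and chooses actions along one trajectory. At any time $t$ it may request the *score* $u(\tau_t)$. It receives no other information about $u$.

- **Assumption 1: concave representation.** There is a concave $F$, whose extension $\Phi$ is $L$-Lipschitz in $\ell_1$, and a nondecreasing function $R$, such that on every trajectory
$$|u(\tau_t)-\Phi(n_t)|\le R(t).$$
- **Assumption 2: communication.** The diameter is at most an integer $D\ge1$.

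Let $\mu^*$ maximize $F$ on $\mathcal K$, and put $\rho^*=F(\mu^*)$. The *regret* at time $T$ is $T\rho^*-u(\tau_T)$. The following standard fact justifies this benchmark (compare Cheung, 2019).

**Lemma 1.** *Under Assumptions 1 and 2, every history-dependent policy satisfies $\mathbb E\,\Phi(n_T)\le T\rho^*+2L(D+k)$, and $\limsup_t\Phi(n_t)/t\le\rho^*$ almost surely.*

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $\delta\in(0,1)$ and a finite or infinite sequence of integer checkpoints $1=t_0<t_1<\cdots$ with $t_j\le2t_{j-1}$. Put $\ell_j=\log(dt_j/\delta)$. There is a learner, given $\mathcal S,\mathcal A,k,L,R,D,\delta$ and the checkpoints but neither $P$ nor $F$, with the following properties.*

1. ***Few scores.*** *For $j\ge1$, it requests at most $Cj^3(d\ell_j)^7$ scores by time $t_j$.*
2. ***Square-root regret.*** *With probability at least $1-\delta$, for all $j\ge1$,*
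$$t_j\rho^*-u(\tau_{t_j})\le Cj^5(d\ell_j)^{21}\big(LD\sqrt{t_j}+R(t_j)\big).$$

For a horizon $T\ge2$, take $J=\lceil\log_2T\rceil$ and $t_j=\lceil2^{j-J}T\rceil$ for $j\le J$. This gives the bounds in the abstract, and Assumption 1 is then needed only up to time $T$. We have not optimized the exponents.

**Examples.** Assumption 1 covers weighted pattern counts, the minimum of several such counts, and penalties on the distance in norm to a target distribution. It also covers the conditional entropy of actions,
$$\min_q\sum_{s,a}n_t(s,a)\log\frac1{q(a\mid s)},$$
where $q$ ranges over stationary policies. Indeed, imposing $q\ge1/(|\mathcal A|T)$ changes this by at most $2$ for $t\le T$ and gives $L=\log(|\mathcal A|T)$. To any of these one may add an arbitrary function of the history of size $O(\sqrt t)$ without changing the rate.

The learner is history dependent. Under mixing, it also identifies a globally near-optimal Markov policy.

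**Corollary 1.** *In Theorem 1, suppose that $k=1$ and $R(t)=o(t)$. Suppose also that, under every stationary policy, $t_{\rm mix}$ steps at least halve the $\ell_1$ distance between any two state distributions. Run the learner with horizon $T$ and set $\hat\pi(a\mid s)\propto n_T(s,a)$, arbitrarily at unvisited states. With probability at least $1-2\delta$,*
$$J^u(\hat\pi)\ge\rho^*-\mathrm{poly}\big(d,\log\tfrac T\delta\big)\Big(\frac{L(D+t_{\rm mix})}{\sqrt T}+\frac{R(T)}T\Big).$$

**Corollary 2.** *There are checkpoints with $t_{j+1}/t_j\to1$, and a learner that knows only $\mathcal S$ and $\mathcal A$, with the following property. Suppose Assumptions 1 and 2 hold for some $k,L,D$ and some $R$ with $\sup_tR(t)/\sqrt t<\infty$. Then almost surely $u(\tau_t)/t\to\rho^*$, and the regret at all sufficiently late checkpoints is at most $\sqrt{t_j}\,(\log t_j)^C$. For large $t$, at most $(\log t)^C$ scores are requested by time $t$.*

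All proofs are in the appendices. In Sections 5 and 6 we rescale so that $L=1$, and write
$$\operatorname{gap}(z)=\rho^*|z|-\Phi(z).$$

## 5 Introducing the Add-Only Problem

**Motivation.** Pattern counts can only grow, so we first study a problem that keeps just this feature. A player starts from $N_0\ge\mathbf 1$ and has a target mass $m$ with $|N_0|\le m\le2|N_0|$. It makes *requests* $N_0=Z_1\le Z_2\le\cdots$ and learns each $\Phi(Z_i)$ with error at most $\varepsilon$, where $\varepsilon\ge1$. Its last request should have mass $m$ and a small gap.

Unknown dynamics enter through *vetoes*. Let
$$K^*=\big(1-\tfrac1{2m}\big)\mu^*+\tfrac1{2m}\Delta,$$
so that $F\ge\rho^*-1/m$ on $K^*$. Whenever the player proposes a direction $z\in\Delta$, it may be refused and shown a closed halfspace that contains $K^*$ but not $z$.

**Increments are optimistic.** For a base point $N$, a step $h>0$ and a target rate $v$, define the convex *shortfall*

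$$\phi(z)=hv-\big[\Phi(N+hz)-\Phi(N)\big],\qquad z\in\Delta.\tag{3}$$

By (1), $\phi(z)\le h(v-F(z))$. Hence

$$v\le\rho^*-1/m\quad\Longrightarrow\quad\phi\le0\ \text{ on }K^*,\text{ for every }N\text{ and }h.\tag{4}$$

The player can thus follow a direction for as long as it earns the target rate. When it stops doing so, the player separates it from $K^*$. The resulting cut stays valid at all later base points.

**Local values give a cut.** Let $\ell$ be a positive integer and put $\lambda=2^{16}(d\ell)^3$.

**Lemma 2.** *Let $\phi$ be convex on a convex set $\mathcal D\subseteq\mathbb R^{d-1}$ containing the ball $\|y\|\le r$. Suppose queries in this ball are answered with error at most $\varepsilon'>0$, no answer exceeds $e^\ell\lambda\varepsilon'$, and the answer at $0$ was at least $\lambda\varepsilon'$. Then a deterministic procedure, using at most $2d(1+\lambda\ell)$ further queries in the ball, finds $y$ with $\|y\|\le r/2$ such that*
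$$\langle y,y^*-y\rangle<0\quad\text{for all }y^*\in\mathcal D\text{ with }\|y^*\|\le1\text{ and }\phi(y^*)\le0.$$
*The bounds on $\|y\|$ and on the number and location of queries hold even if the answers are inaccurate.*

**Homogeneity allows backtracking.** To *evaluate* arbitrary positive vectors $V_1=N_0,V_2,\dots$, the player requests $Z_i=\theta_iV_i$ and divides the answer by $\theta_i$, where

$$\theta_1=1,\qquad\theta_{i+1}=\theta_i\max\Big\{1,\ \max_x\frac{V_i(x)}{V_{i+1}(x)}\Big\}.\tag{5}$$

These requests are nondecreasing, and the resulting estimate of $\Phi(V_i)$ has error at most $\varepsilon$. Backtracking is needed only to find cuts, and the number of cuts does not depend on the step size. Small steps therefore keep $\theta_i$ close to one.

## 6 Algorithms

### 6.1 Solving the add-only problem

Given $\eta\in(0,1]$ and an integer $\ell\ge\log(2dm)$, set

$$\Lambda=2\lambda\varepsilon,\qquad Q_0=\frac{2^7(d\ell)^3\lambda}{\eta},\qquad\gamma=\frac{\eta}{8Q_0},\qquad Q=\frac{3d\ell}\gamma=O\Big(\frac{(d\ell)^7}{\eta^2}\Big).$$

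To *query* $\phi(z)$, the player proposes $z$. If there is no veto, it evaluates $N+hz$, substitutes the result and its stored estimate of $\Phi(N)$ into (3), and caps the answer at $m$.

**Algorithm 1: Add-only maximization**

1. Set $N=N_0$ and evaluate $N$. Let $f_0$ be the estimate divided by $|N_0|$, clipped to $[-1,1]$.
2. For $i=0,\dots,I:=\lceil2\ell/\eta\rceil$, set $v=v_i:=f_0+2(1+\eta)^{-i}$, and reset $E$ to the unit ball about the barycenter of $\Delta$. Repeat the following *round*. Abandon $v_i$ once $8d^2\ell$ cuts have been made with it.
   - (a) If $|N|\ge m/(1+\eta)$, go to step 3.
   - (b) If $E^\circ\not\subseteq\Delta$, cut with a violated constraint $z_x\ge0$ and end the round.
   - (c) Let $p$ be the center of $E$ and $h=\gamma\min_xN_x/p_x$. Query $\phi(p)$.
   - (d) If the answer is below $\Lambda$, *accept*: set $N\leftarrow N+hp$.
   - (e) Otherwise, apply Lemma 2 with $\varepsilon'=2\varepsilon$, in coordinates in which $E$ is the unit ball. Cut with $\{y':\langle y,y'-y\rangle\le0\}$.
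3. Request $Z_{\rm end}=mN/|N|$.

A veto ends the current round and supplies its cut. A cut with zero normal is replaced by any halfspace through the center.

**Proposition 1.**

1. *Whether or not the answers and vetoes are correct, Algorithm 1 makes at most $Q$ requests, and they are nondecreasing. Each has the form $\theta V$, where $1\le\theta\le2$ and $V-N_0$ is a sum of at most $Q$ vectors $hz$. For each of these, $z$ was not vetoed, $hz\le2\gamma N$ for the base point $N$ at that time, and $N$ was bounded above by an earlier request.*
2. *If the answers and vetoes are correct, then*
$$\operatorname{gap}(Z_{\rm end})\le(1+\eta)^2\operatorname{gap}(N_0)_++7\Lambda Q.$$

### 6.2 Running the algorithm in an unknown MDP

A *stage* runs from time $t$ to time $m\le2t$, with parameters $\eta$ and $\delta'\in(0,1)$. If $m<t+d$, the learner acts arbitrarily. Otherwise it runs Algorithm 1 with

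$$N_0=n_t+\mathbf 1,\quad\ell=\lceil\log(2dm/\delta')\rceil,\quad\zeta=C_1Q(d\ell)^4D\sqrt m,\quad\varepsilon=R(m)+\zeta,$$

where $C_1$ is a large absolute constant. The stage ends at time $m$, even if Algorithm 1 has not finished.

**Vetoes.** Let $\nu(s,a)$ count all visits so far, and put $b(s,a)=\beta/\sqrt{\max(1,\nu(s,a))}$. Write $b_x$ for its value at the last pair of $x$. Define $\widehat B$ like $B$, using the empirical kernel $\widehat P$, which is arbitrary at unvisited pairs. A direction $z$ is vetoed if $|\widehat Bz|>2\langle b,z\rangle$. The halfspace shown is
$$\{z':\langle\operatorname{sign}(\widehat Bz),\widehat Bz'\rangle\le2\langle b,z'\rangle\}.$$

**Serving a request.** Put $Z_0=n_t$. Request $Z_i$ issues $w_x$ *tickets* of type $x$, where $w=\lceil Z_i\rceil-\lceil Z_{i-1}\rceil$. While tickets remain, the learner alternates two operations.

- *Jump.* Choose a context that has a ticket, and travel to its last state. Adopt it as the *nominal* context, regardless of the actual recent history.
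- *Trail.* While the nominal context has a ticket, use one: play its action, and update the nominal context with the observed transition.

When no tickets remain, the learner requests a score and passes it to Algorithm 1.

**Travel.** Travel proceeds in attempts of at most $H=2D$ steps. At the start of an attempt, the learner uses backward induction to maximize the probability of reaching the target within $H$ steps. The maximum is over actions and over transition laws within $\ell_1$ distance $b(s,a)$ of $\widehat P(\cdot\mid s,a)$. It then follows the resulting policy.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold with $L=1$. Whatever policy was used before time $t$, a stage requests at most $Q$ scores, and with probability at least $1-\delta'$,*

$$\operatorname{gap}(n_m)\le(1+\eta)^2\operatorname{gap}(n_t)_++C\eta^{-4}(d\ell)^{21}\big(D\sqrt m+R(m)\big).\tag{6}$$

The learner of Theorem 1 takes one arbitrary step. It then runs stage $j$ from $t_{j-1}$ to $t_j$, with $\eta=1/j$ and $\delta'=\delta/(2j^2)$.

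## 7 Lower Bounds

Regret of order $\sqrt T$ is unavoidable already for additive rewards observed at every step (Jaksch et al., 2010). The next result concerns the residual, the scores and concavity.

**Theorem 2.** *Consider MDPs with one state, $k=1$, and possibly randomized learners that know $T$. Let $\mathcal U_R$ be the class of two-action utilities satisfying Assumption 1 with linear $F$, $L=1$ and a constant integer residual bound $R\in[1,T]$.*

1. ***Residual.*** *Every learner has expected regret at least $R$ on some member of $\mathcal U_R$.*
2. ***Scores.*** *Suppose a learner has expected regret at most $KR$ on all of $\mathcal U_R$, for an integer $K\ge1$. Then on some member it requests at least $\frac12\lfloor\log(T/R)/\log(2K)\rfloor$ scores in expectation.*
3. ***Concavity.*** *With $d$ actions, let $u_i(\tau_t)=t\,(3\widehat\mu_t(i)-2)_+$, whose optimal rate is $1$. Even with a score at every step, every learner has expected regret at least $T\big(1-(1+\log_2T)/d\big)$ on some $u_i$.*

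For $R=\lceil\sqrt T\rceil$ and polylogarithmic $K$, part 2 gives $\Omega(\log T/\log\log T)$ scores. In part 3, regret below $T/2$ requires $T>2^{d/2-1}$, although $d$ steps would identify the utility if the evaluator could be restarted.

## 8 Conclusion

For concave Lipschitz utilities of finite memory in communicating MDPs, polylogarithmically many scores of one trajectory give the same regret rate in $T$, up to logarithms, as a reward at every step. Arbitrary residuals of order $\sqrt T$ do not change this.

The result has limits. The regret bound holds at checkpoints fixed in advance. Its polynomial factors are too large for practical use, and $d$ grows exponentially with the memory length. Unbounded functionals, such as the untruncated reverse KL divergence, are not covered. The best dependence on $d$ remains open.

## References

Anonymous. Policy gradients for average path-dependent utility in continuing MDPs. Under review at ICLR, 2027.

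M. Agarwal, Q. Bai and V. Aggarwal. Concave utility reinforcement learning with zero-constraint violations. *TMLR*, 2022. arXiv:2109.05439.

Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*, 2017.

J. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the AMS*, 303, 1987.

N. Chatterji, A. Pacchiano, P. Bartlett and M. Jordan. On the theory of reinforcement learning with once-per-episode feedback. *NeurIPS*, 2021.

W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.

Y. Efroni, N. Merlis and S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.

S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.

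M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

D. Kong and L. F. Yang. Provably feedback-efficient reinforcement learning via active reward learning. *NeurIPS*, 2022.

Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

B. M. Moreno, K. Eldowa, P. Gaillard, M. Brégère and N. Oudjane. Online episodic convex reinforcement learning. *ICML*, 2025.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

J. Tarbouriech, M. Pirotta, M. Valko and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.

## A Appendix: The Benchmark

We prove Lemma 1. Telescoping gives
$$Bn_t=\sum_{i<t}\big(\bar P(\cdot\mid X_i)-e_{c(X_{i+1})}\big)+e_{c(X_t)}-e_{c(X_0)}.$$
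By (2), under any policy and with probability at least $1-e^{-\ell}$,

$$|Bn_t|\le\beta\sqrt t+2.\tag{7}$$

Take $\ell=2\log t$ and apply the Borel–Cantelli lemma. Almost surely, all limit points of $\widehat\mu_t$ lie in $\mathcal K$. This proves the second claim and shows that $\mathcal K$ is nonempty.

For the first claim, repeat the following cycle independently: run the given policy afresh for $T$ steps, then return to $S_0$ in expected time $D'\le D$. The pattern counts of a cycle differ from those of its fresh $T$-step run by at most $2k$ plus the return time. By the law of large numbers and the previous paragraph, some $\mu\in\mathcal K$ satisfies $|(T+D')\mu-\mathbb En_T|\le2k+D$. Jensen's inequality and $|\rho^*|\le L$ then give
$$\mathbb E\,\Phi(n_T)\le\Phi(\mathbb En_T)\le(T+D')\rho^*+L(2k+D)\le T\rho^*+2L(D+k).\qquad\square$$

## B Appendix: Theory of the Add-Only Problem

### B.1 Proof of Lemma 2

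Put $\alpha=16d^2\ell$ and $\sigma=1/(64\alpha\ell\sqrt d)$. Then $\alpha\sigma^2=1/\lambda$ and $\sigma\le r/2$.

Maintain a point $y$ and its recorded answer $M$, starting at $y=0$. Query all neighbors $y\pm\sigma e_i$. If some neighbor $y'$, with answer $M'$, satisfies
$$M'e^{-\alpha\|y'\|^2}\ge e^{1/\lambda}Me^{-\alpha\|y\|^2},$$
move there and repeat. Otherwise output $y$.

After $n$ moves we have $Me^{-\alpha\|y\|^2}\ge e^{n/\lambda}\lambda\varepsilon'$, while $M\le e^\ell\lambda\varepsilon'$. Hence $n\le\lambda\ell$, $M\ge\lambda\varepsilon'$ and $\alpha\|y\|^2\le\ell$. The last inequality says that $\|y\|\le r/2$. This proves the bounds on the queries without using their accuracy.

Let $g$ be a subgradient at the final point $y$, which is interior to $\mathcal D$. By the stopping rule, the answer at $y\pm\sigma e_i$ is below $Me^{\omega}$, where $\omega=\pm2\alpha\sigma y_i+2\alpha\sigma^2\in[-1,1]$. Therefore
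$$\pm\sigma g_i\le\phi(y\pm\sigma e_i)-\phi(y)\le M(\omega+\omega^2)+2\varepsilon'.$$
Now use $\varepsilon'/M\le\alpha\sigma^2$ and $\omega^2\le8\alpha^2\sigma^2y_i^2+8\alpha^2\sigma^4$. The two signs together give
$$\Big|\frac{g_i}M-2\alpha y_i\Big|\le\alpha\sigma\big(4+8\alpha y_i^2+8\alpha\sigma^2\big)\le13\alpha\sigma\ell.$$
Thus $\|g/M-2\alpha y\|\le13/64<1/4$.

For $y^*$ as in the lemma,
$$\langle g,y^*-y\rangle\le\phi(y^*)-\phi(y)\le-(M-\varepsilon')\le-\tfrac78M.$$
Since $\|y^*-y\|\le2$, we conclude that $\langle2\alpha y,y^*-y\rangle\le-\frac78+\frac12<0$. $\square$

### B.2 Proof of Proposition 1, part 1

Queries are made only when $E^\circ\subseteq\Delta$. The core is symmetric about $p$ and full-dimensional, so $p>0$ and $0\le z\le2p$ on $E^\circ$. Since $hp\le\gamma N$, every query has $hz\le2\gamma N$. Each evaluated point therefore lies between $N$ and $(1+2\gamma)N$. Each base point was itself evaluated, so it is bounded above by an earlier request.

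An acceptance multiplies some coordinate of $N$ by exactly $1+\gamma$, and it leaves $|N|\le(1+\gamma)m/(1+\eta)\le m$. All coordinates stay in $[1,m]$. So there are at most $d\log m/\log(1+\gamma)\le2d\ell/\gamma$ acceptances.

Every other completed round ends with a cut. There are at most $(I+1)8d^2\ell\le32d^2\ell^2/\eta$ such rounds. Each has at most $1+2d(1+\lambda\ell)\le4d\lambda\ell$ evaluations, so together they have at most $Q_0$. The number of requests is thus at most $2+Q_0+2d\ell/\gamma\le Q$.

In (5), $\theta$ does not increase after the first evaluation or after an accepted one. After any other evaluation it increases by a factor of at most $1+2\gamma$. Hence $\theta\le(1+2\gamma)^{Q_0}$, and by the choice of $\gamma$,
$$(1+2\gamma)^{Q_0+2}\le e^{\eta/2}\le1+\eta.$$

It remains to check that $Z_{\rm end}$ dominates the preceding request. This is clear if only $N_0$ was evaluated. Otherwise the final base point has $|N|\le(1+\gamma)m/(1+\eta)$, and the preceding request is at most
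$$(1+2\gamma)^{Q_0+1}N\le\frac{1+\eta}{1+\gamma}N\le\frac m{|N|}N.$$
Finally, $1\le m/|N|\le2$, so $Z_{\rm end}$ also has the stated form. $\square$

### B.3 Proof of Proposition 1, part 2

Since $|v|\le3$, we have $\phi\le4h\le4\gamma m\le m$. The capped answers for $\phi$ therefore have error at most $2\varepsilon$. They never exceed $m\le e^\ell\Lambda$, so Lemma 2 applies in step (e). Put $\rho_-=\rho^*-1/m$.

*A target $v\le\rho_-$ is never abandoned.* Initially $K^*\subseteq E$. Cuts from step (b) and from vetoes preserve this inclusion. So do cuts from step (e), by (4) and Lemma 2, whose strict inequality also excludes $y=0$. The simplex $K^*$ contains a ball of radius $1/(2dm)\ge e^{-\ell}$. So $E$ always retains at least the fraction $e^{-(d-1)\ell}$ of its initial volume. After $8d^2\ell$ cuts it would retain at most $e^{-d\ell}$, which is impossible.

*Every target in use is nearly high enough.* We have $v_0\ge1\ge\rho^*$. If $v_i$ is used with $i\ge1$, then $v_{i-1}>\rho_-$. Hence
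$$v_i-f_0=\frac{v_{i-1}-f_0}{1+\eta}\ge(1-\eta)(\rho_--f_0)_+.$$
In both cases,

$$\rho^*-v_i\le1/m+\eta(\rho^*-f_0)_+.\tag{8}$$

*The gap grows slowly.* An acceptance changes $\operatorname{gap}(N)$ by $h(\rho^*-v)+\phi(p)$, and $\phi(p)\le\Lambda+2\varepsilon\le2\Lambda$. The accepted steps $h$ sum to at most $m-|N_0|\le|N_0|$. Also $|N_0|(\rho^*-f_0)$ is within $\varepsilon$ of $\operatorname{gap}(N_0)$. By (8), the final base point satisfies
$$\operatorname{gap}(N)\le\operatorname{gap}(N_0)+1+\eta\big(\operatorname{gap}(N_0)_++\varepsilon\big)+2\Lambda Q\le(1+\eta)\operatorname{gap}(N_0)_++3\Lambda Q.$$

*The last request.* By homogeneity, step 3 multiplies the gap by $m/|N|$. If the loop ended at step (a), this factor is at most $1+\eta$, and the claim follows.

Otherwise $v_I$ was abandoned. Then $\rho_-<v_I\le f_0+2/m$, so $\operatorname{gap}(N_0)\le3+\varepsilon\le4\varepsilon$. The factor is at most $2$, which gives $\operatorname{gap}(Z_{\rm end})\le16\varepsilon+6\Lambda Q\le7\Lambda Q$. $\square$

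## C Appendix: Analysis of a Stage

We prove Proposition 2. The bound on scores follows from Proposition 1(1). If $m<t+d$, then (6) holds because the gap is $2$-Lipschitz. Assume now that $m\ge t+d$.

By (2) and (7), the following events hold together except with probability $(dm+1+m)e^{-\ell}$.

- **(E1)** Up to time $m$, $|\widehat P(\cdot\mid s,a)-P(\cdot\mid s,a)|\le b(s,a)$ for all $(s,a)$. This is a union bound over pairs and sample sizes.
- **(E2)** $|Bn_t|\le\beta\sqrt m+2$.
- **(E3)** For each ticket $x$ used in the stage, let $c'$ be the next nominal context. All partial sums of the vectors $e_{c'}-\bar P(\cdot\mid x)$ have norm at most $\beta\sqrt m$.

One further event, of failure probability $e^{-\ell}$, appears in Section C.3. The total failure probability is at most $2dme^{-\ell}\le\delta'$. Sections C.1–C.3 use only part 1 of Proposition 1, so they do not presuppose accurate scores.

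### C.1 Requests are nearly balanced

By (E1), $|\widehat Bz-Bz|\le\langle b,z\rangle$ on $\Delta$. For $z\in K^*$ we have $|Bz|\le1/m\le\langle b,z\rangle$, so $|\widehat Bz|\le2\langle b,z\rangle$. All vetoes are therefore correct.

A direction that is not vetoed has $|Bz|\le3\langle b,z\rangle$. When it is proposed, a request $Z\ge N$ has already been served. So the last pair of each pattern $x$ has been visited at least $N_x$ times. Using $hz\le2\gamma N$,
$$|B(hz)|\le6\gamma\beta\sum_x\sqrt{N_x}\le6\gamma\beta\sqrt{dm}.$$
Sum at most $Q=3d\ell/\gamma$ such terms, and use (E2) and $\theta\le2$. Every request made in the stage then satisfies $|BZ|=O((d\ell)^2\sqrt m)$. Rounding adds $O(d)$, so every ticket vector satisfies

$$|Bw|=O\big((d\ell)^2\sqrt m\big).\tag{9}$$

### C.2 There are few jumps

Fix a request with ticket vector $w$. Group its trails by the set $U$ of contexts that have no tickets left when the trail begins. These sets are nested and proper, so there are at most $d$ groups.

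Consider a group of $g$ trails, at the moment its last trail begins. All earlier trails of this request ended in $U$, and at least $g-1$ of them began outside $U$. Counting over their steps,
$$g-1\le\#\{\text{steps ending in }U\}-\#\{\text{steps starting in }U\}.$$
All tickets with context in $U$ have been used, so the second count equals $\sum_{c(x)\in U}w_x$. By (E3), the first count is at most $\sum_xw_x\bar P(U\mid x)+2\beta\sqrt m$. Hence $g-1\le|Bw|+2\beta\sqrt m$.

By (9), the number $J$ of completed jumps in the stage satisfies

$$J=O\big(Q(d\ell)^3\sqrt m\big).\tag{10}$$

### C.3 Travel is short

Let $W$ be the total travel time in the stage. We claim that

$$W=O\big(Q(d\ell)^3D\sqrt m\big).\tag{11}$$

This is immediate if $D>\sqrt m$, so assume $D\le\sqrt m$. For each attempt, freeze $b$ at its start and define
$$Y=\mathbf 1\{\text{success}\}+\sum_{\text{steps }i\text{ of the attempt}}\min\{1,b(S_i,A_i)\}\in[0,H+1].$$
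An attempt cut off at time $m$ is completed fictitiously for this definition.

If the true kernel lies in the confidence set, Markov's inequality shows that the optimistic success probability is at least $1/2$. The optimistic values lie in $[0,1]$, and the optimistic and true transition laws are within total variation distance $\min\{1,b\}$. So each real step lowers the expected optimistic value by at most $\min\{1,b\}$. At the end of the attempt this value is the success indicator. Hence $\mathbb E[Y\mid\text{past}]\ge1/2$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{i\le n}\frac{\frac12\mathbb E[Y_i\mid\text{past}]-Y_i}{H+1}\Big)$$
is a supermartingale. By Ville's inequality, it never exceeds $e^\ell$, except with probability $e^{-\ell}$. The number $n$ of completed attempts then satisfies $n\le4\sum_{i\le n}Y_i+4(H+1)\ell$.

At the $i$-th visit to a pair, the frozen count is at least $i-H$, which exceeds $i/2$ when $i>2H$. Summing over visits and pairs,
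$$\sum_{i\le n}Y_i\le J+2Hd+3\beta\sqrt{dm}.$$
Now $W\le H(n+1)$, (10) and $D\le\sqrt m$ give (11).

### C.4 Completing the proof

At any time in the stage, let $\tilde n$ be $n_t$ plus the counts of the tickets used so far. A ticket equals the actual pattern, except possibly in the first $k-1$ steps of a trail. So the actual counts are within $W+2kJ$ of $\tilde n$.

When request $Z$ has been served, $\tilde n=\lceil Z\rceil$. Since $k\le d$, (10) and (11) give
$$W+2kJ+d\le\zeta$$
for large enough $C_1$. The score is therefore within $R(m)+\zeta=\varepsilon$ of $\Phi(Z)$. All answers are thus correct.

Serving $Z_{\rm end}$ would last at least until time $m$. For the analysis, finish Algorithm 1 after time $m$ with exact answers and no vetoes. Proposition 1 applies to this completed run.

At time $m$ we have $\tilde n\le\lceil Z_{\rm end}\rceil$ and $|\tilde n|=m-W$. Hence $|\tilde n-Z_{\rm end}|\le W+2d$, and so $|n_m-Z_{\rm end}|\le2\zeta$. Both $n_m$ and $Z_{\rm end}$ have mass $m$. Therefore
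$$\operatorname{gap}(n_m)\le(1+\eta)^2\big(\operatorname{gap}(n_t)_++2d\big)+7\Lambda Q+2\zeta.$$
Since $\Lambda Q=O(\eta^{-2}(d\ell)^{10}\varepsilon)$ and $\zeta=O(\eta^{-2}(d\ell)^{11}D\sqrt m)$, this is (6). $\square$

## D Appendix: The Main Theorem and Its Corollaries

### D.1 Proof of Theorem 1

Rescale so that $L=1$. Since $j\le t_j$, stage $j$ has $\ell=O(\ell_j)$. It requests $O(j^2(d\ell_j)^7)$ scores, and summing gives part 1.

The failure probabilities $\delta/(2j^2)$ sum to less than $\delta$. Put $G_j=\operatorname{gap}(n_{t_j})_+$, so that $G_0\le2$. Dividing (6) by $(j+1)^2$ gives
$$\frac{G_j}{(j+1)^2}\le\frac{G_{j-1}}{j^2}+Cj^2(d\ell_j)^{21}\big(D\sqrt{t_j}+R(t_j)\big).$$
Sum over the stages, and note that the regret at $t_j$ is at most $G_j+R(t_j)$. This proves part 2. $\square$

### D.2 Proof of Corollary 1

Let $q$ be the state marginal of $\widehat\mu_T$, and let $q_{\hat\pi}$ be the stationary state distribution of $\hat\pi$. Then $qP_{\hat\pi}-q=B\widehat\mu_T$, so
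$$|q-q_{\hat\pi}|\le|q-qP_{\hat\pi}^{t_{\rm mix}}|+\tfrac12|q-q_{\hat\pi}|\le t_{\rm mix}|B\widehat\mu_T|+\tfrac12|q-q_{\hat\pi}|.$$
The stationary occupancy measure $\mu_{\hat\pi}$ is thus within $2t_{\rm mix}|B\widehat\mu_T|$ of $\widehat\mu_T$. The ergodic theorem and $R(t)=o(t)$ give $J^u(\hat\pi)=F(\mu_{\hat\pi})$. The claim now follows from (7) and Theorem 1. $\square$

### D.3 Proof of Corollary 2

Take $t_j=\lceil(1+j^{-1/2})t_{j-1}\rceil$, so that $\log t_j=\Theta(\sqrt j)$. In stage $j$, use $\eta=1/j$ and $\delta'=1/(2j^2)$. Guess $L=D=j$ and $R=j\sqrt{t_j}$, and use the least $k$ with $(|\mathcal S||\mathcal A|)^k\ge j+2$.

A representation with one memory length gives a representation with any larger one, by marginalization. This leaves $L$ and $\Phi(n_t)$ unchanged. It also leaves $\rho^*$ unchanged, because Lemma 1 and Theorem 1 identify $\rho^*$ with $\lim_T\sup_\pi\mathbb E_\pi\Phi(n_T)/T$. The guesses are therefore valid for all large $j$, and the gap does not depend on them.

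By the Borel–Cantelli lemma, almost surely (6) holds, after undoing the rescaling, for all large $j$. Summing as in Section D.1 bounds the regret at $t_j$ by $j^C\sqrt{t_j}$ for large $j$. The bound on scores holds whether or not the guesses are valid, and is polynomial in $j$. Since $j=O(\log^2t_j)$, both stated bounds follow.

Finally, $t_{j+1}/t_j\to1$, the Lipschitz property and $R(t)=o(t)$ give $\liminf_tu(\tau_t)/t\ge\rho^*$. Lemma 1 gives the matching upper limit. $\square$

## E Appendix: Proof of the Lower Bounds

**Parts 1 and 2.** For integers $R\le s\le s'\le T$, define
$$u_\pm(\tau_t)=\pm\frac Rs\big(n_t(1)-n_t(2)\big)\mathbf 1\{t\ge s\}.$$
Both utilities belong to $\mathcal U_R$ and have $\rho^*=R/s$. The regret at time $T$ is $2R/s$ times the number of plays of the worse action.

Run the learner with the same random seed on $u_+$, $u_-$ and $u\equiv0$. Let $p$ be the probability that, on $u\equiv0$, it requests no score at any time in $[s,s')$. On this event the first $s'$ actions agree in all three runs, and each is the worse action for one of $u_\pm$. The two expected regrets therefore sum to at least $2Rps'/s$.

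Taking $s=s'=T$ gives $p=1$ and proves part 1. For part 2, taking $s'=2Ks$ gives $p\le1/2$. Apply this to the $\lfloor\log(T/R)/\log(2K)\rfloor$ disjoint intervals $[R(2K)^i,R(2K)^{i+1})$ contained in $[R,T]$. On $u\equiv0$, each contains a score with probability at least $1/2$.

**Part 3.** Run the learner on $u\equiv0$. Call an action *exposed* if its empirical frequency exceeds $2/3$ at some time up to $T$. If two different actions have frequency above $2/3$ at times $t<t'$, then $t'>\frac23t+\frac23t'$, so $t'>2t$. Hence at most $1+\log_2T$ actions are exposed.

If $i$ is not exposed, the run on $u_i$ with the same seed is identical and has regret $T$. Averaging over $i$ proves the bound. $\square$
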